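\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\regret}{{\rm Regret}}
\newcommand{\alg}{\mathtt{RLSVI}_{\beta,\rho}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Exploration via Randomized Value Functions\\ Needs All of Its Maximization Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized least squares value iteration (RLSVI) has polynomial worst-case regret in tabular Markov decision processes, and its recipe is meant to carry over to other value learning methods. We show that the guarantee does not survive double estimation, the standard correction for maximization bias. Let actions be selected under one perturbation of the data and evaluated under another, with correlation $\rho$, so that RLSVI is the case $\rho=1$. For every $\rho<1$ and $\eta>0$, we construct a problem of size polylogarithmic in the number of episodes $K$ on which every tuning of the noise, even an adaptive one, has regret at least $K^{1-\eta}$. We also identify what remains of the guarantee. The algorithm can compete with policies that play each action with probability at least $\eps$, and for two actions and nondecreasing tunings we find the exact threshold on $\eps$.
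\end{abstract}

\section{Introduction}
An agent that learns by trial and error must find its way to states about which it knows little. Randomized least squares value iteration (RLSVI) \cite{OVW,OVRW} does so without confidence sets. It adds Gaussian noise to the rewards in its data, fits a value function, and acts greedily. Russo \cite{Russo} gave the first worst-case guarantee for this method, a regret bound of $\tilde O(H^3S^{3/2}\sqrt{AK})$ over $K$ episodes in any Markov decision process (MDP) with $S$ states, $A$ actions and horizon $H$. Much of the method's appeal is its portability, and Russo suggests running the same template with other value learning algorithms. This paper asks how far the guarantee can be extended in that direction.

We study one of the most common modifications of value learning. The maximum of several noisy estimates is biased upward \cite{Thrun}, and double estimation \cite{Hasselt,DDQN} counters this by selecting an action with one estimate and evaluating it with another. It is often combined with randomized value functions. For example, the dueling variant of NoisyNet \cite{Noisy} draws independent noise for the two roles. We let the two perturbations have correlation $\rho$, which retains a fraction $\rho$ of the upward bias. One might expect Russo's bound to degrade gradually as $\rho$ falls, or to be restored by adding more noise. Instead, a polynomial regret bound is possible only at $\rho=1$.

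Russo's rate has since been improved for variants that use optimistic default values \cite{ACJ} or a single random seed \cite{Xiong}, and the approach has been extended to function approximation \cite{Zanette,Ishfaq}. All of these methods select and evaluate with the same estimate. The closest lower bound we know is due to Hamidi and Bayati \cite{HB}, who stack many independent biased blocks to defeat linear Thompson sampling. We borrow that idea of averaging, but their failure is cured by inflating the variance and ours is not. Van Hasselt \cite{Hasselt} showed that the double estimator can underestimate. Lan et al.\ \cite{Lan} illustrate that overestimation may help exploration, and Ren et al.\ \cite{Ren} exhibit suboptimal fixed points of double Q-learning under persistent approximation error. We know of no earlier regret lower bound for double estimation with noise that shrinks as data accumulate.

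The main obstacle is that the noise level may be chosen in any way. We remove it from the problem by hiding the only reward at the end of a long sequence of stages. Until that reward is seen, the noise level has no effect on behavior. What draws RLSVI forward is then the maximization bias, which accumulates along a path. When $\rho<1$, the bias stops accumulating at a fixed multiple of the local noise (Lemma~\ref{lem:backup}). We design stages on which such a signal is too weak to steer the agent, and show that the agent's own data keep it weak (Lemmas~\ref{lem:growth} and~\ref{lem:stage}).

These are asymptotic statements about tabular algorithms. The constants are very large and we have not tried to reduce them. The results make no prediction about any particular neural network agent.

\section{Problem formulation}
We use the setting of \cite{Russo}. An MDP $M$ has $S$ states, $A$ actions in each state, $H$ periods, and a fixed initial state $s_1$. Playing $a$ in state $s$ at period $h$ yields a random reward in $[0,1]$ with mean $R_{h,s,a}$ and a next state drawn from $P_{h,s,a}$. Write $V(M,\pi)$ for the expected return of a policy $\pi$. An algorithm follows a policy $\pi^k$ in episode $k$, chosen from the history and fresh randomness.

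For $0\le\eps\le1/A$, let $\Pi_\eps$ be the set of randomized Markov policies that always give each action probability at least $\eps$. Define
\[
\regret_\eps(M,K,\mathtt{Alg})=\E\sum_{k=1}^K\Big(\max_{\pi\in\Pi_\eps}V(M,\pi)-V(M,\pi^k)\Big).
\]
The usual regret is $\regret=\regret_0$.

\paragraph{Notation.} Let $n_k(h,s,a)$ count the plays of $(h,s,a)$ before episode $k$. Let $\hat R^k_{h,s,a}$ and $\hat P^k_{h,s,a}$ be the empirical mean reward and transition vector, both zero when the count is zero. We drop $k$ and $h$ when they are clear. The standard normal density and distribution function are $\phi$ and $\Phi$.

\section{RLSVI with double estimation}
A \emph{tuning rule} $\beta$ chooses a number $\beta_k>0$ before episode $k$. It may depend on the history and on $S,A,H,K$. Set $\sigma(h,s,a)=\sqrt{\beta_k/(n_k(h,s,a)+1)}$. In each episode, the algorithm $\alg$ draws independent standard normal variables $\xi,\zeta$ for every $(h,s,a)$ and forms the two perturbations
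\[
w=\sigma\xi,\qquad \tilde w=\sigma\big(\rho\xi+\sqrt{1-\rho^2}\,\zeta\big).
\]
Starting from $V_{H+1}=0$, it computes for $h=H,\dots,1$
\begin{equation}\label{eq:alg}
\begin{aligned}
q_h(s,a)&=\hat R_{h,s,a}+\langle\hat P_{h,s,a},V_{h+1}\rangle,\\
\pi_h(s)&=\operatorname*{argmax}_a\,\{q_h(s,a)+w(h,s,a)\},\\
V_h(s)&=q_h(s,\pi_h(s))+\tilde w(h,s,\pi_h(s)),
\end{aligned}
\end{equation}
and then follows $\pi$. At $\rho=1$ this is exactly the algorithm analyzed in \cite{Russo}. We call $V_h(s)$ the \emph{sampled value} of the state, and $\bar\sigma(s)=\max_a\sigma(h,s,a)$ its \emph{noise level}.

\paragraph{Relation to double Q-learning.} In \eqref{eq:alg}, the selecting and evaluating estimates are fit to the same targets, which is the arrangement in Double DQN \cite{DDQN}. The original double Q-learning \cite{Hasselt} instead keeps two tables, each of which evaluates the other's choices. Suppose these tables use the same data, are perturbed by $w$ and $\tilde w$, and the agent follows the first. Then the two forms coincide when $H=2$. Theorem~\ref{thm:sharp} therefore covers both, while Theorems~\ref{thm:main} and~\ref{thm:upper} are proved for \eqref{eq:alg}.

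\paragraph{The mean of one backup.} For $t>0$ define
\[
f_\rho(t)=\Phi(-t)-\rho\,\frac{\phi(t)}{t},\qquad \eps_\rho=\sup_{t>0}f_\rho(t),\qquad t_\rho=\sqrt{\frac{\rho}{1-\rho}}.
\]
We have $f_\rho'(t)=\phi(t)(\rho t^{-2}-1+\rho)$ and $f_\rho(\infty)=0$. Hence $\eps_1=0$. For $\rho<1$, the function $f_\rho$ is positive and decreasing beyond $t_\rho$, and
\begin{equation}\label{eq:eps}
\eps_\rho=\Phi(-t_\rho)-\frac{t_\rho}{1+t_\rho^2}\,\phi(t_\rho)>0.
\end{equation}
This is the slack in Gordon's lower bound on the Gaussian tail \cite{Gordon}. For example, $\eps_0=1/2$ and $\eps_{1/2}\approx0.038$.

\begin{lemma}\label{lem:backup}
Consider one backup with two actions and fixed $q_1,q_2,\sigma_1,\sigma_2$. Let $g=|q_1-q_2|$, $\tau=\sqrt{\sigma_1^2+\sigma_2^2}$ and $t=g/\tau$. The action with smaller $q$ is selected with probability $\Phi(-t)$, and
\begin{equation}\label{eq:mean}
\E V=\max q-g\Phi(-t)+\rho\tau\phi(t).
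\end{equation}
For $g>0$ this equals $\max q-gf_\rho(t)$. If $\rho<1$ and $\sigma_1,\sigma_2\le\mu$, then with $C_0=2(t_\rho+1)$,
\begin{equation}\label{eq:cap}
(q_1+q_2)/2\le\E V\le\max\{\max q,\ \min q+C_0\mu\}.
\end{equation}
\end{lemma}
\begin{proof}
Suppose $q_1\ge q_2$ and put $X=w_2-w_1\sim N(0,\tau^2)$. Since $\E w_1=0$ and $\zeta$ is independent of the selection, $\E V=q_1+\E[(\rho X-g)\ind\{X>g\}]$. This gives \eqref{eq:mean} and the lower bound in \eqref{eq:cap}. If $t>t_\rho$, then $\E V\le\max q$. Otherwise $\E V\le\min q+g+\tau\le\min q+C_0\mu$.
\end{proof}

\section{Main results}
The first theorem shows that no amount of decorrelation is safe.

\begin{thm}\label{thm:main}
Fix $\rho\in[0,1)$ and $\eta>0$. For all sufficiently large $K$ there is an MDP $M$ with $A=2$, $H=O(\log K)$ and $S=O(\log^{20}K)$ such that, for every tuning rule $\beta$,
\[
\regret(M,K,\alg)\ge K^{1-\eta}.
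\]
\end{thm}

On the same MDP, Russo's theorem gives regret $\sqrt K\,{\rm polylog}(K)$ at $\rho=1$. So for fixed $\rho\in[0,1]$, some tuning achieves worst-case regret ${\rm poly}(S,A,H)\,K^{1-c}$ with $c>0$ if and only if $\rho=1$.

A $\sqrt K$ bound does survive against a weaker benchmark.

\begin{thm}\label{thm:upper}
Let $\rho\in(0,1]$, $A\ge2$ and $\eps_\rho<\eps\le1/A$. Put $\theta=\rho(\eps-\eps_\rho)/\sqrt{2\pi}$ and $\beta_k=4\theta^{-2}H^2\log(2HSAk)$. Then for every MDP $M$,
\[
\regret_\eps(M,K,\alg)\le\tilde O\big(\theta^{-1}H^3S\sqrt{AK}\big).
\]
\end{thm}

\begin{thm}\label{thm:sharp}
Fix $\rho\in[0,1)$, $0\le\eps<\eps_\rho$ and $0<c<(1-\eps)(\eps_\rho-\eps)$. Let $K$ be sufficiently large and $S=\lceil\log K\rceil^{20}+1$. For every deterministic nondecreasing positive sequence $\beta$, there is an MDP $M$ with $S$ states, $A=H=2$ and deterministic rewards such that
\[
\regret_\eps(M,K,\alg)\ge cK\min\big\{1,\sqrt{\beta_1/S}\big\}.
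\]
\end{thm}

Thus, for two actions, $0<\rho<1$ and nondecreasing tunings with $\beta_1\ge1$, the constant \eqref{eq:eps} is the exact threshold for a polynomial bound on $\regret_\eps$. Theorems~\ref{thm:upper} and~\ref{thm:sharp} are proved in the appendix.

\begin{remark}
Russo's tuning $\beta_k=\frac12SH^3\log(2HSAk)$ has $\beta_1\ge S$. With that tuning and independent perturbations, Theorem~\ref{thm:sharp} gives regret at least $(1/2-o(1))K$ on a two-period problem whose optimal return is one.
\end{remark}

\section{Proof of Theorem \ref{thm:main}}
Let $L=\lceil\log K\rceil$, $U=L^{10}$ and $W=L^{20}$. Asymptotic notation refers to $K\to\infty$ with $\rho$, $\eta$ and the constants derived from them held fixed. It is uniform over episodes and states. Call a probability \emph{negligible} if it is $e^{-\Omega(L^2)}$. A union of $K^{O(1)}$ events of negligible probability again has negligible probability. We discard all such events as they arise.

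\paragraph{Concentration inequalities.} For two-action MDPs of polylogarithmic size, the following hold outside a negligible event.
\begin{enumerate}
\item[(C1)] Every draw satisfies $|\xi|,|\zeta|\le L$.
\item[(C2)] For a given adapted sequence of at most $K$ indicators $X_i$ with conditional means $p_i$, every interval of indices satisfies $|\sum(X_i-p_i)|\le L^{-1}\sum p_i+L^3$.
\item[(C3)] In a given period, and for weights $c_s$ determined by the history, $\sum_sc_sV_h(s)$ is within $L(\sum_sc_s^2\bar\sigma(s)^2)^{1/2}$ of its mean. The fraction of $W$ given states that select a given action is within $L/\sqrt W$ of its mean. Both means are conditional on the history and the noise of later periods.
\item[(C4)] Every pair with count $n$ satisfies $\|\hat P-P\|_1\le L\sqrt{S/(n+1)}$.
\end{enumerate}
For (C2), note that $\exp(\pm L^{-1}\sum(X_i-p_i)-L^{-2}\sum p_i)$ is a supermartingale. For (C3), the backups in one period are conditionally independent, and
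\begin{equation}\label{eq:range}
|V_h(s)-\max_aq_h(s,a)|\le\sum_a\big(|w(h,s,a)|+|\tilde w(h,s,a)|\big),
\end{equation}
so $V_h(s)$ is sub-Gaussian with scale $O(\bar\sigma(s))$. Finally, (C4) follows from the bound $\Prob(\|\hat P-P\|_1\ge x)\le2^Se^{-nx^2/2}$ for $n$ independent samples \cite{Weissman}.

\paragraph{Conditioning on a visit.} The noise at a state affects whether the agent goes there, so the actions played at that state need not follow the probabilities in Lemma~\ref{lem:backup}. The next lemma limits this effect. Fix an episode and a state $s$ at a period $h\ge2$. Condition on the history and on all noise at periods $h,\dots,H$ except that at $(h,s)$. The policy before period $h$ depends on the noise at $(h,s)$ only through $V_h(s)$. Let $p(v)$ be the probability of visiting $(h,s)$ when $V_h(s)=v$, and set
\[
I^2=\sum_x\hat P_x(s)^2/\sigma(x)^2,
\]
where $x$ ranges over the state-action pairs of period $h-1$.

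\begin{lemma}\label{lem:shift}
Let $\rho<1$. If $|v'-v|\,I\le L^{-2}$, then $p(v')\le e^{2/L}p(v)+\Phi(1-L)$.
\end{lemma}
\begin{proof}
Replacing $v$ by $v'$ has the same effect as adding $(v'-v)\hat P_x(s)$ to both $w(x)$ and $\tilde w(x)$ for each $x$. This shifts $\xi(x)$ by $(v'-v)\hat P_x(s)/\sigma(x)$, and shifts $\zeta(x)$ by $\sqrt{(1-\rho)/(1+\rho)}$ times as much. The whole shift has norm $d\le\sqrt2L^{-2}$. The likelihood ratio of the shifted Gaussian law is at most $e^{dL}$, except on a half-space of shifted probability $\Phi(d-L)$.
\end{proof}

\paragraph{The construction.} Choose $\kappa\le1/256$ such that $1/\kappa$ is an integer and $\log128\le\frac\eta2\log\frac1{4\kappa}$. Let $J=\lceil\log K/\log\frac1{4\kappa}\rceil$. Let $m$ be a large constant multiple of $1/\kappa$, to be fixed later.

The states form three groups: a \emph{lobby} of $U$ states, a \emph{ladder} of $W$ states, and a \emph{sink} of $U$ states. A transition into a group lands on a uniformly random member. The two actions differ only on the ladder. The sink leads to itself, and period $1$ leads to the lobby or the sink with equal probability. Then come $J$ stages, each consisting of $m+1$ periods numbered $0,\dots,m$. We call the ladder at period $i\in\{1,\dots,m\}$ of a stage its \emph{rung} $i$.
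\begin{itemize}
\item A stage is \emph{entered} through the lobby at its period $0$, which we call its \emph{entrance}.
\item At period $i<m$, the lobby leads to rung $i+1$ with probability $1/m$, and otherwise to the lobby.
\item At period $m$, the lobby leads to the next entrance with probability $\kappa$, and otherwise to the sink.
\item On a rung, the action \emph{drop} leads to the sink. The action \emph{climb} leads to the next rung, or from rung $m$ to the next entrance.
\end{itemize}
The last period is $H=J(m+1)+2$. Its lobby, regarded as the entrance of stage $J+1$, pays a Bernoulli reward with mean
\[
r=\frac{\kappa}{10\cdot64^JW^4}.
\]
All other rewards are zero. Always climbing passes each stage with probability at least $1/2$, so the optimal return is at least $2^{-J-1}r$.

While all observed rewards are zero, every quantity in \eqref{eq:alg} other than the policy is proportional to $\sqrt{\beta_k}$, and the policy does not depend on $\beta_k$. \emph{Until the last step of the proof, we therefore analyze the process with zero rewards and $\beta_k=1$.} In this process noise levels never increase.

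Let $N_j$ be the number of entries to stage $j$ so far. Transitions out of the lobby ignore the action, so (C2) gives the following facts for $\Delta,N_j\ge W^2$.
\begin{enumerate}
\item[(F1)] Any $\Delta$ consecutive entries to stage $j$ give each of its lobby states at least $\Delta/(5U)$ visits, give each of its rung states at least $\Delta/(5mW)$ visits, and produce at least $\kappa\Delta/8$ entries to the next stage. In total, a lobby state has at most $2N_j/U$ visits and a rung state at most $2N_j/W$. The bounds for lobby states also hold for sink states, with episodes in place of entries.
\end{enumerate}
Since $L\sqrt S/W\to0$, (C4) gives a second fact, which includes untried actions.
\begin{enumerate}
\item[(F2)] If all possible successors of $(h,s)$ have $|V_{h+1}|\le1/W$, then $q_h(s,a)=\langle P_{h,s,a},V_{h+1}\rangle+o(\sigma(h,s,a))$.
\end{enumerate}

\paragraph{Both actions get played.} The next lemma says that when the noise is large enough to blur the two actions, both are played at a constant rate. It holds however the agent behaves in earlier periods.

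\begin{lemma}\label{lem:growth}
For each constant $T\ge1$ there is $c_T>0$, depending only on $T$ and $\rho$, with the following property. Take $\Delta$ consecutive visits to a state at a period $h\ge2$. Suppose they are preceded by at least $W^2$ visits and bring the total to $n\le L^2\Delta$. If $|q(s,1)-q(s,2)|\le T\bar\sigma(s)$ at each of them, then afterwards both actions have count at least $c_T\Delta$.
\end{lemma}
\begin{proof}
Consider an episode in which the state has $n'\ge W^2$ past visits. Condition as in Lemma~\ref{lem:shift}, which fixes $q$, and suppose the bound on $|q_1-q_2|$ holds. Label the actions so that $\sigma_1\ge\sigma_2$. Every transition probability is at most $1/U$, so (C2) gives $\hat P_x(s)\le2/U+L^3/n_x$ for each pair $x$ with count $n_x\ge1$. Since $\sum_xn_x\hat P_x(s)=n'$,
\[
I^2\le2\sum_xn_x\hat P_x(s)^2\le4n'/U+4SL^3\le5n'/U.
\]
Put $\omega=L^2\sigma_2$. As $\sigma_2^2\le2/n'$, we have $\omega I\le L^{-2}$.

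Let $G$ be the event that action $1$ is selected and $|V_h(s)-q_2|\le\omega$. Action $1$ is selected when $\xi_1\in[T+1,T+2]$ and $\xi_2\le0$. The second requirement then confines $\zeta_1$ to an interval of length at least $2\omega/\sigma_1$, centered within $(2T+2)/\sqrt{1-\rho^2}$ of zero. So $\Prob(G)\ge c\min\{1,\omega/\sigma_1\}$ for some $c=c(T,\rho)>0$.

When action $2$ is selected, $|V_h(s)-q_2|\le\omega$ outside a negligible event. Applying Lemma~\ref{lem:shift} in both directions gives, for a negligible $\delta$,
\[
\Prob(\text{visit, play }2)\le2p(q_2)+\delta,\qquad
\Prob(\text{visit, play }1)\ge\tfrac12(p(q_2)-\delta)\Prob(G).
\]
Hence $\Prob(\text{visit})\le5\Prob(\text{visit, play }1)/\Prob(G)+3\delta$. We discard the event that a visit of conditional probability below $6\delta$ ever occurs. At any other visit, the less played action is played with conditional probability at least
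\[
\frac c{10}\min\big\{1,L^2\sqrt{y/n}\big\},
\]
where $y$ is one plus the smaller count. Every two such plays raise $y$ by at least one.

By (C2), raising $y$ to $L^4$ takes $O(L^2\sqrt n)$ visits. After that, doubling $y$ takes $O(y+\sqrt{ny}/L^2)$ visits. The implied constants depend only on $T$ and $\rho$. Summing over the doublings, the smaller count reaches $c_T\Delta$ within
\[
O\big(L^2\sqrt n+c_T\Delta+\sqrt{n\Delta}/L^2\big)
\]
visits. The first and last terms are $o(\Delta)$ because $W^2\le n\le L^2\Delta$. For small $c_T$ the total is at most $\Delta$.
\end{proof}

\begin{lemma}\label{lem:sink}
In every episode $k\ge W^3$, all sampled values in the sink satisfy $|V|\le L^3\sqrt{U/k}$.
\end{lemma}
\begin{proof}
Take $H$ consecutive windows of $\lfloor k/(3H)\rfloor$ episodes between $k/2$ and $k$. Assign them to the periods in backward order. Suppose that by the window of period $h$, the sink has noise levels $O(\sqrt{HU/k})$ at all later periods. By (C1), its sampled values there are from then on
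\[
O\big(HL\sqrt{HU/k}\big)\le L^3\sqrt{U/k}\le1/W.
\]
The two actions have the same law, so (F2) gives $|q(s,1)-q(s,2)|\le\bar\sigma(s)$ at period $h$. By (F1) and Lemma~\ref{lem:growth} with $T=1$, the window brings the noise levels at period $h$ down to $O(\sqrt{HU/k})$, with a constant independent of $h$. This completes the induction, and the displayed bound then holds at every period.
\end{proof}

\paragraph{A stage weakens the signal and stops the agent.} We now fix the remaining constants, in this order:
\[
C_1=2C_0+4,\quad D=\frac{4C_1}{\sqrt\kappa},\quad T=2D+5,\quad B=\frac{400}{c_T},\quad T'=(D+2)\sqrt{\frac{5B}\kappa},\quad \gamma=f_\rho(T').
\]
We may take $c_T\le1$. Then $T'>t_\rho$, so $\gamma>0$. None of these constants depends on $m$. Choose $m$ so that
\begin{equation}\label{eq:m}
(1-\gamma/3)^{\kappa m/2}\le\min\{\kappa,1/D\}.
\end{equation}
Set $\lambda(N)=\sqrt{BmW/N}$ and $M_j=(16/\kappa)^{J+1-j}W^4$.

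The lobby has two purposes. It feeds every rung directly, so that all rungs reach noise level $\lambda(N_j)$. It also sends a fraction of order $\kappa$ of its traffic to the next stage, whose sampled values are therefore larger by at most a factor of order $\kappa^{-1/2}$. The stage multiplies those values by a factor of order $\kappa$, which more than compensates.

\begin{lemma}\label{lem:stage}
In every episode with $N_j\ge M_j$, the sampled values at the entrance of stage $j$ satisfy $|V|\le C_1\lambda(N_j)$. If also $j\le J$, that episode's policy passes from this entrance to the next with probability at most $3\kappa$.
\end{lemma}
\begin{proof}
We use backward induction on $j$. For $j=J+1$ we have $q=0$. Applying Lemma~\ref{lem:growth} to the latter half of the entries gives $|V|=O(L\sqrt{U/N_j})=o(\lambda(N_j))$.

Now let $j\le J$. Fix an episode with $N=N_j\ge M_j$ and write $\lambda=\lambda(N)$. Consider the episodes since $N_j$ reached $N/2$. In all of them $N_{j+1}\ge\kappa N/16\ge M_{j+1}$, so the sampled values at the next entrance are at most $D\lambda$ in magnitude. By Lemma~\ref{lem:sink}, those in the sink are $o(\lambda)$. In any of these episodes, let $a_i$ be the average sampled value over rung $i$, and let $a_{m+1}$ be the average over the next entrance.

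\emph{Step 1: the bias does not accumulate.} Let $\lambda\le\mu\le2\sqrt m\,\lambda$, and suppose all rungs above $i$ have noise levels at most $\mu$. By (C1) their sampled values are $O(L\mu)\le1/W$. On each rung $i'>i$, (F2) then gives $q(s,\text{climb})=a_{i'+1}+o(\mu)$ and $q(s,\text{drop})=o(\mu)$. By \eqref{eq:cap} and (C3),
\begin{equation}\label{eq:rung}
a_{i'+1}/2-o(\mu)\le a_{i'}\le\max\{a_{i'+1},C_0\mu\}+o(\mu).
\end{equation}
Since $m$ is constant and $D\ge C_0$, this yields $|a_{i+1}|\le(D+1)\mu$. By (F2) again, each state on rung $i$ has
\[
|q(s,\text{climb})-q(s,\text{drop})|\le(D+2)\mu+\bar\sigma(s).
\]
The right side is at most $T\bar\sigma(s)$ as long as $\bar\sigma(s)>\mu/2$.

\emph{Step 2: all noise levels fall.} Keep the hypothesis of Step 1. A window of $\lceil N\lambda^2/(20\mu^2)\rceil$ entries gives each state on rung $i$ at least $4/(c_T\mu^2)$ visits, by (F1). The window is a constant fraction of $N$, so the size conditions of Lemma~\ref{lem:growth} hold. After it, every noise level on rung $i$ is at most $\mu/2$.

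Choose $\mu_0\in[\sqrt m\,\lambda,2\sqrt m\,\lambda]$ with $\mu_0/\lambda$ a power of two. First apply the last observation with $\mu=\mu_0$ to rungs $m,\dots,1$ in successive windows. This uses $N/20+O(1)$ entries at most. Then apply it to all rungs simultaneously, with $\mu=\mu_0/2,\mu_0/4,\dots,\lambda$ in turn. This uses $N/15+O(1)$ entries at most, and leaves every rung with noise levels below $\lambda$.

Finally, treat the $m+1$ lobby periods in backward order as in Lemma~\ref{lem:sink}, with windows of $\lfloor N/(4m+4)\rfloor$ entries. Their noise levels become $O(\sqrt{U/N})=o(\lambda/L)$. Fewer than $N/2$ entries have been used in all, so these bounds hold in the fixed episode. In particular, each lobby state has $V_h(s)=\langle P,V_{h+1}\rangle+o(\lambda)$, and Step 1 applies to every rung with $\mu=\lambda$.

\emph{Step 3: many rungs remain noisy.} The stage has seen at most $N$ drops. So at least half of the top $\kappa m$ rungs have seen at most $2N/(\kappa m)$ drops each. Call these rungs \emph{noisy}. On a noisy rung, at least half of the states have at most $4N/(\kappa mW)=4B/(\kappa\lambda^2)$ drops, and hence $\sigma(s,\text{drop})\ge\lambda\sqrt{\kappa/(5B)}$. In the notation of Lemma~\ref{lem:backup}, these states have $g\le(D+2)\lambda$ and $t\le T'$.

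Each of them drops with probability at least $\Phi(-T')\ge\gamma$. By (C3), the policy drops at a fraction at least $\gamma/3$ of the states of each noisy rung. By \eqref{eq:m}, an agent that joins the ladder below the top $\kappa m$ rungs completes it with probability at most $\kappa$. The probability of joining within the top rungs is at most $\kappa$, and so is the probability of passing through the lobby. This proves the bound $3\kappa$.

Next suppose that rung $i$ is noisy and $a_{i+1}\ge C_0\lambda$. Then all of its states have $t>t_\rho$, so $f_\rho(t)>0$, and at least half have $f_\rho(t)\ge\gamma$. By \eqref{eq:mean} and (C3), $a_i\le(1-\gamma/3)a_{i+1}$. Together with \eqref{eq:m} and the upper bound in \eqref{eq:rung}, this gives $a_i\le(C_0+1)\lambda$ for all $i\le(1-\kappa)m$. For the same rungs, the lower bound in \eqref{eq:rung} gives $a_i\ge-2^{-\kappa m}D\lambda-o(\lambda)\ge-2\lambda$.

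Averaging over the ways of leaving the lobby, each entrance state has
\[
|V|\le\kappa D\lambda+\kappa(D+1)\lambda+(C_0+1)\lambda+o(\lambda)\le(8\sqrt\kappa\,C_1+C_0+2)\lambda\le C_1\lambda.\qedhere
\]
\end{proof}

\paragraph{The reward is not found.} Let $N_j$ now denote the counts after $K$ episodes. Lemma~\ref{lem:stage} and (C2) give $N_{j+1}\le2M_j+4\kappa N_j$. Therefore
\[
N_{J+1}\le(4\kappa)^JK+2\sum_{j=1}^J(4\kappa)^{J-j}M_j\le1+\frac{32}{63}\cdot\frac{64^JW^4}{\kappa}\le\frac1{10r}.
\]
A policy's return in $M$ is $r$ times its probability of reaching the last entrance. By (C2), then, $\sum_kV(M,\pi^k)\le r(2N_{J+1}+2L^3)\le1$.

Couple this process with the true one, under any tuning rule, by using the same normal draws and transitions. They agree until a nonzero reward is observed. The first $1/(10r)$ Bernoulli rewards are all zero with probability at least $9/10$. So with probability at least $1/2$, the true process also has $\sum_kV(M,\pi^k)\le1$. No episode has negative regret, and hence
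\[
\regret(M,K,\alg)\ge\frac12\Big(\frac{\kappa K}{20\cdot128^JW^4}-1\Big).
\]
Our choice of $\kappa$ gives $128^J\le128K^{\eta/2}$. The right side therefore exceeds $K^{1-\eta}$ for large $K$. \qed

\appendix
\section{Omitted Proofs}

\subsection{Proof of Theorem \ref{thm:upper}}
Compared with a policy in $\Pi_\eps$, each backup carries a bonus on average.

\begin{lemma}\label{lem:bonus}
Under the assumptions of Theorem~\ref{thm:upper}, fix $q\in\mathbb R^A$ and a probability vector $p$ with entries at least $\eps$. Then one backup satisfies $\E V\ge\langle p,q\rangle+\theta\max_b\sigma_b$.
\end{lemma}
\begin{proof}
Let action $1$ maximize $q$, and let $a$ be the selected action. Put $g_b=q_1-q_b$ and $X_b=w_b-w_1$. Then
\[
\E V=q_1+\sum_{b\ne1}\E\big[(\rho X_b-g_b)\ind\{a=b\}\big].
\]
Fix $b\ne1$. For $b'\notin\{1,b\}$, write $X_{b'}=\alpha X_b+Y_{b'}$, where $\alpha=\sigma_1^2/(\sigma_1^2+\sigma_b^2)<1$ and the vector $Y$ is independent of $X_b$. Given $Y$, the event $\{a=b\}$ has the form $\{X_b>x\}$ with $x\ge g_b$.

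The function $x\mapsto\E[(\rho X_b-g_b)\ind\{X_b>x\}]$ first increases and then decreases to zero. On $x\ge g_b$ it is therefore at least the smaller of zero and its value at $g_b$. By Lemma~\ref{lem:backup} this is at least $-\eps_\rho g_b$. Thus
\[
\E V\ge q_1-\eps_\rho\sum_bg_b.
\]
By Jensen's inequality, $\E\max_bw_b\ge\max_b\E\max\{w_b,0\}$. So we also have
\[
\E V=\E\big[\rho\max_b(q_b+w_b)+(1-\rho)q_a\big]\ge q_1-\sum_bg_b+\frac{\rho\max_b\sigma_b}{\sqrt{2\pi}}.
\]
Average the two bounds, giving the second weight $\eps-\eps_\rho$. This yields $\E V\ge q_1-\eps\sum_bg_b+\theta\max_b\sigma_b$. Finally, $\langle p,q\rangle\le q_1-\eps\sum_bg_b$.
\end{proof}

Let $V^\eps_h$ be the value functions of a best policy in $\Pi_\eps$. By Hoeffding's inequality and a union bound over pairs and counts, with probability at least $1-k^{-3}$ every $(h,s,a)$ satisfies
\[
\big|\hat R^k-R+\langle\hat P^k-P,V^\eps_{h+1}\rangle\big|\le2H\sqrt{\frac{\log(2HSAk)}{n_k+1}}=\theta\sigma.
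\]
The bound is automatic when $n_k=0$. On such a history, Lemma~\ref{lem:bonus} and backward induction give $\E[V^k_h(s)\mid\text{history}]\ge V^\eps_h(s)$ for all $h$ and $s$. Hence
\[
\regret_\eps\le2H+\sum_{k=1}^K\E\big|V^k_1(s_1)-V(M,\pi^k)\big|.
\]

The rest follows the prediction error argument of \cite{Russo}. By \eqref{eq:alg}, $V^k$ is the value function of $\pi^k$ under transitions $\hat P^k$ and rewards $\hat R^k+\tilde w$. Telescoping shows that $V_1^k(s_1)-V(M,\pi^k)$ is the expected sum of
\[
\tilde w+\hat R^k-R+\langle\hat P^k-P,V^k_{h+1}\rangle
\]
along the true trajectory. Let $Z$ be the larger of $1$ and the maximum of $|\tilde w|/\sigma$ over all draws, so that $\E Z^2=O(\log(2HSAK))$. Then $\|V^k_{h+1}\|_\infty\le2H\sqrt{\beta_K}Z$. Each summand is therefore at most $2H\sqrt{\beta_K}\,Ze_{k,h}$ in magnitude, where
\[
e_{k,h}=(n_k+1)^{-1/2}+|\hat R^k-R|+\|\hat P^k-P\|_1
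\]
is evaluated at the visited pair, and the last term is omitted when $h=H$.

Draw an independent sequence of outcomes for each pair in advance. Computed from the first $n$ outcomes, $e^2$ has mean $O(S/(n+1))$, and each pair is played at most once with each count. So $\E\sum_{k,h}e_{k,h}^2=O(HS^2A\log(2K))$. By Cauchy--Schwarz,
\[
\regret_\eps\le2H+2H\sqrt{\beta_K}\,\sqrt{KH\,\E Z^2}\,\sqrt{\E\textstyle\sum_{k,h}e_{k,h}^2}=\tilde O\big(\theta^{-1}H^3S\sqrt{AK}\big).
\]
This proves Theorem~\ref{thm:upper}. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}
We keep the notation $L,W$ and the conventions on negligible events. Choose $\eps<\eps'<\eps''<\eps_\rho$ with $(1-\eps)(\eps'-\eps)>c$. Choose $0<t_-<t_*<t_+$ such that $f_\rho\ge\eps''$ on $[t_-,t_+]$. Then also $\Phi(-t_+)\ge\eps''$.

At the initial state, the \emph{safe} action pays $1-\eps'$ and leads to a state $z$, where both actions pay zero. The \emph{risky} action pays zero and leads uniformly to one of $W$ \emph{leaves}. At each leaf, a good action pays one and a bad action pays zero. Multiplying all rewards by $g$ has the same effect on behavior as dividing $\beta$ by $g^2$. Taking $g=\min\{1,\sqrt{\beta_1/S}\}$, it suffices to prove the bound $cK$ when $\beta_1\ge W$.

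Let leaf $i$ have $n_i$ visits, of which $x_i$ used the bad action. Define
\[
b_i=\Big(\frac1{x_i+1}+\frac1{n_i-x_i+1}\Big)^{-1},\qquad t(i)=\sqrt{b_i/\beta_k}.
\]
The quantity $b_i$ is $1$-Lipschitz in each action count and is at least half the smaller count. The bad action is selected with probability $\Phi(-t(i))$ once the good one has been tried. Before then the probability is $1/2=\Phi(-t(i))+O(W^{-1/2})$.

We claim that $\max_it(i)\le t_+$ in every episode. Assume this for all episodes before $k$. Let $\nu$ be the running sum of the conditional probabilities, given the history, of visiting a given leaf. It is the same for all leaves, and (C2) gives $|n_i-\nu|\le\nu/L+L^3$.

\emph{Step 1: visits hardly bias the choice at a leaf.} Let $N$ be the count of the risky action, and let $y_i$ be one plus the smaller count at leaf $i$. We show by induction over episodes that $n_i\le L^4y_i$. While $N<W$ we have $n_i=O(L^3)$, so the inequality holds. These early episodes contribute only $O(L^3)$ to the sums below.

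When $N\ge W$, we have $n_i/N\le2L^3/W$. By \eqref{eq:range} and (C1), the sampled value of leaf $i$ is within $6L\bar\sigma(i)$ of a number fixed by the history. In the notation of Lemma~\ref{lem:shift},
\[
6L\bar\sigma(i)\,I=6L\,\frac{n_i}N\sqrt{\frac{N+1}{y_i}}\le12L\sqrt{L^7/W}\le L^{-2}.
\]
So the probability of visiting leaf $i$ and playing the bad action is $\Phi(-t(i))+O(1/L)$ times the probability of the visit, up to a negligible error. By (C2), $y_i\ge\eps''\nu/2-O(L^3)$, which continues the induction.

Since $b_i\le t_+^2\beta_k+1$, it follows that $\nu=O(\beta_k)$. The errors in (C2) are therefore $O(\beta_k/L)$. In particular,
\begin{equation}\label{eq:counts}
n_i=\nu+O(\beta_k/L),\qquad x_i\le\nu/2+O(\beta_k/L).
\end{equation}
The same holds in each earlier episode $k'$ with $\beta_{k'}$ in place of $\beta_k$.

\emph{Step 2: the leaves move together.} For fixed $n_i$, the quantity $b_i$ increases with $x_i$ on $x_i\le n_i/2$. By \eqref{eq:counts}, whenever $x_i\ge x_{i'}$ we have $t(i)^2\ge t(i')^2-O(1/L)$, and hence
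\[
\Phi(-t(i))\le\Phi(-t(i'))+O(L^{-1/2}).
\]
Apply (C2) to the episodes since the last time that $x_i\le x_{i'}$. This gives $x_i-x_{i'}\le O(\beta_kL^{-1/2})$. Thus $t(i)-t(i')=o(1)$ for all pairs of leaves, in all episodes up to $k$.

\emph{Step 3: the agent stops visiting them.} Call an episode before $k$ \emph{critical} if $\max_it(i)\ge t_*$. By Step 2, every leaf then has $t(i)\in[t_-,t_+]$. So both of its actions have been tried, its noise level is $O(1)$, and its mean sampled value is at most $1-\eps''$ by Lemma~\ref{lem:backup}. Moreover $n_i/N=O(1/W)$, and the risky action has $\sigma=O(W^{-1/2})$. By (C1) and (C3), its score $q+w$ is at most $1-\eps''+o(1)$.

Fix an action $a$ at $z$ and let $a'$ be the other one. Suppose that the safe action has $\xi\ge1$, that $\xi(z,a)>0>\xi(z,a')$, and that $\zeta(z,a)>0$. Then the safe score is at least $1-\eps'$, whether or not the safe action has been tried, and $a$ is selected at $z$. So each critical episode plays the safe action followed by $a$ with probability bounded away from zero.

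By (C2), after $L^4\beta_k$ critical episodes the safe action and both actions at $z$ have $\sigma=O(L^{-2})$, up to episode $k$. The safe score is then at least $1-\eps'-O(1/L)$, and no further critical episode before $k$ plays the risky action. Each leaf thus receives $O(L^4\beta_k/W+L^3)=o(\beta_k)$ visits in critical episodes before $k$.

The first episode is not critical, and the last noncritical one ends with $b_i\le t_*^2\beta_k+1$. Hence $b_i\le t_*^2\beta_k+o(\beta_k)\le t_+^2\beta_k$ in episode $k$, which proves the claim.

By the claim and (C3), every policy $\pi^k$ selects the bad action at a fraction at least $\eps''-o(1)$ of the leaves. Its return is therefore at most $1-\eps'$, whichever initial action it takes. On the other hand, $\Pi_\eps$ contains a policy with return
\[
(1-\eps)^2+\eps(1-\eps')=1-\eps'+(1-\eps)(\eps'-\eps).
\]
Summing over episodes gives $\regret_\eps\ge cK$ for large $K$. \qed

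\end{document}
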